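\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathbb U}
\newcommand{\R}{\mathbb R}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Anytime-Valid Inference for Hashed Count Data:\\
Ville's Inequality under Bounded Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online experiments usually assign units by hashing. The assignments are then
not independent, and the martingale behind an anytime-valid test is lost. We
study what remains of the guarantee when only every $k$ assignments are
independent, for a fixed number of arms, a level $u\le1/2$, and distinct units
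whose order does not depend on the hash. The Dirichlet--multinomial test of
Lindon and Malek has Type I error at most $(1+\varepsilon)u$ over an unlimited
horizon, provided $\varepsilon=C(\log k)^4\sqrt{\log(1/u)/k}\le1$. For an
arbitrary mixture monitored over $N$ units, the error stays of order $u$ once
$k$ exceeds $\log(1/u)+\log\log N$ by a factor polylogarithmic in $k$, and
neither term can be dropped. If outcomes are independent given the assignments
and have success probability at most $\bar p$, then $k=4$ already gives error
$u+O(\bar p^{1/4})$, whereas $k=3$ can give error one. The main tool is a
strong approximation theorem: two sub-Gaussian sequences of length $n$ with
the same moments up to order $k$ can be coupled so that, with high
probability, all their partial sums agree to within
$O((\log k)^2\sqrt{n/k})$. This rate is optimal up to the logarithm.
\end{abstract}

\section{Introduction}

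\citet{lm} reduce several comparisons of counts between the arms of an
experiment to one sequential multinomial test. Its guarantee comes from the
inequality of \citet{ville}: a mixture of likelihood ratios is a nonnegative
martingale under the null, so it ever reaches $1/u$ with probability at most
$u$. The martingale property requires each new assignment to be independent of
all earlier ones, however long the experiment runs.

Experimentation platforms generally do not supply this independence. They
compute the arm from a hash of the unit's identifier and a short seed, so that
every server treats a unit alike without storing a table \citep{kohavi,tang}.
A short seed cannot produce millions of independent assignments. What it can
provably produce is \emph{$k$-wise independence}, meaning that any $k$
assignments are independent. A random polynomial of degree less than $k$ over
a finite field has this property \citep{wc}.

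For a test performed once, the effect of $k$-wise independence is well
understood \citep{sss,dgjsv,dkn}. For a test that is monitored continuously,
the available maximal inequalities \citep{bptree,narayanan} lose a constant
factor in the height of the boundary, and hence a power of $u$ in the error
probability. We show that the \emph{unmodified} test keeps its level up to a
factor tending to one as $k$ grows, uniformly in the horizon, and we give lower
bounds showing how large $k$ has to be. Earlier work is reviewed in
Appendix~\ref{app:review}, and the proofs follow it.

\subsection{Motivating Applications}

The three applications below are those of \citet{lm}. They place different
demands on the hash.

\subsubsection{Sample Ratio Mismatch Testing}
Here the assignments are themselves the data. An alarm is meant to indicate a
bug, and faulty hashing is one known cause \citep{zhao}. To interpret an alarm
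one needs to know what a correctly implemented hash can trigger by itself.
Section~\ref{sec:multi} answers this for $k$-wise independent hashing. For
example, with an even two-arm split and $k=4$, the worst-case false alarm
probability at nominal level $u$ is of exact order $1/\log(1/u)$.

\subsubsection{Conversion Rate Optimization}
Only successes are recorded, their probabilities drift over time, and the goal
is to estimate contrasts between arms. Section~\ref{sec:bern} shows that the
simultaneous confidence sequences for all contrasts inherit the guarantee of
Section~\ref{sec:multi}, uniformly over deterministic drifts.

\subsubsection{Software Canary Testing}
When errors are rare, the units that report one form a sparse random sample of
the hashed population. This sampling contributes randomness of its own.
Section~\ref{sec:rare} shows that in this regime four-wise independence is
enough and three-wise independence is not.

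\section{The Sequential Multinomial Test under $k$-wise Independence}
\label{sec:multi}

The development has four steps.
Step 1: Couple the counts to those of an independent sequence.
Step 2: Apply the coupling after a change of measure, which recovers Ville's
inequality with a small relative error for regular priors.
Step 3: Extend the result to all priors on a finite horizon.
Step 4: Construct sequences showing that this much independence is needed.

Let $x_1,x_2,\dots$ take values in $\{0,e_1,\dots,e_d\}\subset\R^d$, where
$d\ge2$ and
\begin{equation}\label{eq:null}
 \P(x_n=e_i)=q\,\theta_{0,i},\qquad i=1,\dots,d .
\end{equation}
Here $\theta_0$ is in the interior of the simplex and $0<q\le1$. The
multinomial case is $q=1$, and the blank value $0$ is needed in
Section~\ref{sec:bern}. For the counts $S_n=x_1+\dots+x_n$ and a prior $\pi$
on the simplex, put
\[
 L_n(\theta)=\prod_{i}(\theta_i/\theta_{0,i})^{S_{n,i}},\qquad
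 O_n=\int L_n(\theta)\,\pi(d\theta).
\]
The test rejects when $O_n\ge1/u$, and a Dirichlet prior gives the test of
\citet{lm}. Its worst-case Type I error up to a horizon $N\le\infty$ is
\[
 \Err_k(u,\pi,N)=\sup\ \P(\exists n\le N: O_n\ge 1/u),
\]
the supremum being over all $k$-wise independent sequences satisfying
\eqref{eq:null}. Finite populations are included, since a finite sequence can
be continued with independent terms.

Throughout, $0<u\le1/2$ and $b=\log(1/u)$. We write $|\cdot|$ for the
Euclidean norm and $\|\cdot\|_m$ for the $L^m$ norm. Unless stated otherwise,
$c$ and $C$ are positive constants that depend only on $d$, on
$\beta=q\min_i\theta_{0,i}$ and, where it appears, on the constant $A$ in
\eqref{eq:regular}.

For step 1, call random vectors $X_1,\dots,X_n\in\R^d$
\emph{$\sigma$-sub-Gaussian to order $k$} if there are nonrandom centers $c_i$
such that
\begin{equation}\label{eq:subg}
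 \Big\|\sum_i\ip{v_i}{X_i-c_i}\Big\|_m\le\sigma\sqrt m\,
 \Big(\sum_i|v_i|^2\Big)^{1/2}
 \quad\text{for all $v_i\in\R^d$ and all even $m\le k$.}
\end{equation}
Independent vectors of norm at most $2$ satisfy this with an absolute constant
$\sigma$ and $c_i=\E X_i$, by Hoeffding's lemma. So do $k$-wise independent
ones, because \eqref{eq:subg} involves only moments of order at most $k$.

\begin{theorem}\label{thm:coupling}
Let $k\ge4$. Suppose that $(X_1,\dots,X_n)$ and $(X_1',\dots,X_n')$ have the
same mixed moments of total degree at most $k$ and are $\sigma$-sub-Gaussian
to order $k$. For every $w\in\R^n$ they can be coupled so that
\[
 \P\Big(\max_{t\le n}\Big|\sum_{i\le t}w_i(X_i-X_i')\Big|
 >C\sigma|w|\frac{(\log k)^2}{\sqrt k}\Big)\le Ck^{-6},
\]
where $C$ depends only on $d$.
\end{theorem}

The proof is in Appendix~\ref{app:coupling}. Neither sequence has to be
independent, the weights are arbitrary, and the bound does not grow with $n$.
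In particular, take any boundary for a weighted sum of $k$-wise independent
signs. Up to $Ck^{-6}$, its crossing probability lies between the crossing
probabilities, for independent signs, of the same boundary raised and lowered
by $C|w|(\log k)^2/\sqrt k$.

For step 2, call $\pi$ \emph{$A$-regular} if there is a scale $s>0$ such that
\begin{equation}\label{eq:regular}
 \pi(|\theta-\theta_0|\le sy)\le Ay\quad\text{and}\quad
 \pi(|\theta-\theta_0|\ge s/y)\le Ay\qquad\text{for all }0<y\le1 .
\end{equation}
A point mass at $\theta\ne\theta_0$, which gives Wald's one-sided test, is
$1$-regular. Every Dirichlet prior is regular. The priors
$\mathrm{Dirichlet}(\kappa\theta_0)$ with $\kappa\ge1$ are $A$-regular with
one constant $A=A(\beta)$ (Appendix~\ref{app:lik}).

\begin{theorem}\label{thm:regular}
There is a constant $C$ such that, for every $A$-regular prior and $k\ge4$,
\[
 \varepsilon:=C(\log k)^4\sqrt{b/k}\le1
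 \quad\Longrightarrow\quad
 \Err_k(u,\pi,\infty)\le(1+\varepsilon)\,u .
\]
\end{theorem}

The proof is in Appendix~\ref{app:ville}. The theorem covers levels $u$ that
are almost exponentially small in $k$, far below the failure probability in
Theorem~\ref{thm:coupling}. This is the reason for the change of measure.

Step 3 concerns priors that are spread over many scales, such as those which
attain the law of the iterated logarithm \citep{robbins,howard}.

\begin{theorem}\label{thm:all}
There is a constant $C$ such that, for every prior, $3\le N<\infty$ and
$k\ge4$,
\[
 \varepsilon:=C(\log k)^4\Big(\frac{b+\log\log N}{k}\Big)^{1/3}\le1
 \quad\Longrightarrow\quad
 \Err_k(u,\pi,N)\le(1+\varepsilon)\log\frac1{1-u}.
\]
\end{theorem}

This is also proved in Appendix~\ref{app:ville}. The factor
$\log\frac1{1-u}$ is at most $u+u^2$, and it equals $0.0513$ at $u=0.05$.

Step 4 uses the \emph{even split}: $d=2$, $q=1$ and $\theta_0=(1/2,1/2)$. We
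first keep $k$ fixed.

\begin{theorem}\label{thm:fixed}
For the even split and any Dirichlet prior, $\Err_3(u,\pi,\infty)=1$, and for
every even $k\ge4$,
\[
 c_k\,b^{1-k/2}\le\Err_{k+1}(u,\pi,\infty)\le\Err_k(u,\pi,\infty)
 \le C_k\,b^{1-k/2},
\]
with constants depending only on $k$ and the prior. The upper bound holds for
every null \eqref{eq:null} and every $A$-regular prior, with $C_k$ depending
on $k$, $d$, $\beta$ and $A$.
\end{theorem}

The next result shows which parts of steps 1 to 3 cannot be improved.

\begin{theorem}\label{thm:sharp}
For the even split there are absolute constants $c,k_0,N_0>0$ with the
following properties.
\begin{enumerate}
\item[(a)] For $k\ge2$ and all large $n$, some $k$-wise independent sequence
satisfies $\P(|S_n-S_n'|\ge c\sqrt{n/k})\ge1/8$ under every coupling with the
counts $S_n'$ of an independent sequence.
\item[(b)] If $k\ge\max(k_0,b)$, some point mass $\pi$ has
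$\Err_k(u,\pi,\infty)\ge\big(1+c\sqrt{b/(k\log k)}\big)u$.
\item[(c)] If $N\ge N_0$, $b\le N^{1/3}$ and $1\le k\le c(b+\log\log N)$, some
prior has $\Err_k(u,\pi,N)\ge1-\exp(-c\sqrt{u\log N})$.
\end{enumerate}
\end{theorem}

The upper bound in Theorem~\ref{thm:fixed} is proved in
Appendix~\ref{app:lik}, and the lower bounds in Appendix~\ref{app:lower}. Up
to powers of $\log k$, part (a) matches Theorem~\ref{thm:coupling}, part (b)
matches the relative error in Theorem~\ref{thm:regular} over the class of
regular priors, and part (c) matches the size of $k$ required by
Theorem~\ref{thm:all}.

\section{Inhomogeneous Bernoulli Processes}\label{sec:bern}

Units $t=1,2,\dots$ receive $k$-wise independent arms $Z_t$ with
$\P(Z_t=i)=\rho_i>0$. Given all the assignments, the units succeed
independently with probabilities $p_{Z_t}(t)$, where
$p_i(t)=e^{\mu(t)+\delta_i}\le1$ and $\mu$ is an unknown deterministic drift.
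Put
\[
 \theta_i(\delta)=\frac{\rho_ie^{\delta_i}}{\sum_j\rho_je^{\delta_j}} .
\]
Fix a Dirichlet prior. The confidence set $K_n(u)$ of \citet{lm} consists of
the vectors $\delta'$ for which the first $n$ successes give $O_n<1/u$ at the
null value $\theta(\delta')$. In this section and the next, constants depend
only on $d$, the prior and $\beta=\min_i\rho_ie^{\delta_i-\max_j\delta_j}$.
They do not depend on $\mu$.

\begin{corollary}\label{cor:bern}
If $k\ge4$ and $\varepsilon:=C(\log k)^4\sqrt{b/k}\le1$, then
\[
 \P\big(\delta\in K_n(u)\text{ for all }n\big)\ge1-(1+\varepsilon)u .
\]
\end{corollary}

The proof is in Appendix~\ref{app:rare}. On the event in the corollary, the
projections of $K_n(u)$ cover every contrast $\sum_ia_i\delta_i$ at every
time. The convex programs that compute these intervals need no change.

\section{Rare Events and the Poisson Regime}\label{sec:rare}

The Poisson model for canary tests arises from the model of
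Section~\ref{sec:bern} when units are numerous and each is unlikely to report
an event. Let $\bar p=\sup_{i,t}p_i(t)$.

\begin{theorem}\label{thm:rare}
If the assignments are $4$-wise independent, then
\[
 \P\big(\delta\in K_n(u)\text{ for all }n\big)\ge1-u-C\bar p^{1/4}.
\]
In contrast, let $d=2$, $\rho=(1/2,1/2)$ and $p_i(t)\equiv\bar p$ for any
$\bar p\in(0,1]$. Then there are $3$-wise independent assignments for which
this probability is zero.
\end{theorem}

The proof is in Appendix~\ref{app:rare}. Thus four is the least degree of
independence that restores nominal coverage over an unlimited horizon as
$\bar p\to0$. By Theorem~\ref{thm:fixed}, no fixed degree does this at all
levels for the sample ratio test, which observes every assignment.

\section{Conclusion}

The guarantee of a mixture test for counts is usually derived from a
martingale, but to good accuracy it depends on only finitely many moments. Up
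to logarithmic factors, the number of moments is $\log(1/u)$ for regular
priors and $\log(1/u)+\log\log N$ for arbitrary ones. This gives an
unconditional justification for continuously monitoring experiments that are
randomized by polynomial hashing. It also gives a reason to prefer conjugate
priors, whose requirement does not grow with the length of the experiment.

The results concern orders of magnitude. We have not computed the constants,
so the theorems do not certify a particular $k$ at $u=0.05$. The lower bounds
are worst cases over $k$-wise independent laws and do not show that any
particular hash fails. We do not know whether the exponent $1/3$ in
Theorem~\ref{thm:all} can be raised to $1/2$. Repeated events from one unit,
and arrivals or allocations that react to earlier assignments, are not
covered.

\appendix
\section{Appendix}

\subsection{Review of Bounded Independence and Sequential Testing}
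\label{app:review}

At a single sample size, independence of order $\log(1/u)$ gives
Chernoff--Hoeffding bounds \citep{sss}, and this order is necessary
\citep{bun}. The probability of one halfspace is preserved up to an additive
error of about $k^{-1/2}$ \citep{dgjsv,dkn,bgp}. The corresponding results for
several halfspaces \citep{dkn,gowz} need $k$ to grow polynomially with their
number. They can be applied to a sequential test after discretizing time, but
this loses the rate $k^{-1/2}$, and their errors are additive. Our proof of
Theorem~\ref{thm:coupling} uses the smoothing and Taylor expansion known as
FT-mollification \citep{knw,dkn}. The new ingredient is to smooth the Haar
coefficients of the whole path, with a different bandwidth at each level.
Dyadic decompositions are familiar in strong approximation from \citet{kmt}.

Walks with $k$-wise independent steps were studied by \citet{bkr}. Four-wise
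independence gives Kolmogorov's maximal inequality up to a constant
\citep{bptree}, and three-wise independence does not \citep{narayanan}.
Lemma~\ref{lem:max} is a known inequality of this type, going back to
\citet{moricz}, and the upper bound in Theorem~\ref{thm:fixed} follows quickly
from it. Lemma~\ref{lem:complete} uses duality and hypercontractivity as in
\citet{oz}. Dividing and multiplying a crossing event by a sum of likelihood
ratios is a device of \citet{sy}. The idea that randomness in the data can
strengthen a weak hash appears in \citet{mv} and \citet{hlv}.

Asymptotic anytime-valid methods allow dependent data \citep{bibaut,ge}, but
they rely on a Gaussian limit, which $k$-wise independent sequences need not
have \citep{bp}. Design-based methods such as \citet{lk} assume independent
assignments. Special-purpose generators \citep{nisan} preserve the behavior of
small-memory tests, with a seed length that grows with the horizon.
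Cryptographic hashing gives guarantees under computational assumptions. We
know of no earlier version of Ville's inequality with leading constant one
under $k$-wise independence, nor of a coupling with the rate in
Theorem~\ref{thm:coupling}.

\subsection{Proof of Theorem~\ref{thm:coupling} (Strong Approximation)}
\label{app:coupling}

Constants in this subsection depend only on $d$. The two sequences satisfy
\eqref{eq:subg} with the same centers, so we may assume $c_i=0$, $\sigma=1$
and $|w|=1$. Cut $[0,1]$ into consecutive intervals of lengths $w_i^2$. Let
$F$ be the continuous function with $F(0)=0$ that is linear on the $i$th
interval, with increment $w_iX_i$. For $f\in L^2([0,1];\R^d)$ with average
$\bar f_i$ on the $i$th interval,
$\int\ip f{dF}=\sum_i\ip{w_i\bar f_i}{X_i}$ and
$\sum_iw_i^2|\bar f_i|^2\le\|f\|_2^2$. Hence
\begin{equation}\label{eq:func}
 \Big\|\int\ip f{dF}\Big\|_m\le\sqrt m\,\|f\|_2
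 \qquad\text{for even }m\le k .
\end{equation}

Arrange the Haar basis in levels, with the constant function at level $0$ and
$2^{j-1}$ functions at level $j\ge1$. Their primitives $s_{jl}$ are bounded by
$2^{-j/2}$, and at each point at most one primitive per level is nonzero. If
$\xi_{jl}\in\R^d$ are the Haar coefficients of $dF$, then
$F=\sum_{j,l}\xi_{jl}s_{jl}$ uniformly. By \eqref{eq:func},
$\|\max_l|\xi_{jl}|\|_m\le C2^{j/m}\sqrt m$. Summing over levels gives, for
even $m$ with $4\le m\le k$,
\begin{equation}\label{eq:chain}
 \Big\|\sup_t\Big|\sum_{j\ge j_1}\sum_l\xi_{jl}s_{jl}(t)\Big|\Big\|_m
 \le C\sqrt m\;2^{j_1(1/m-1/2)} .
\end{equation}
The case $j_1=0$ is the following maximal inequality.

\begin{lemma}\label{lem:max}
Under \eqref{eq:subg}, for even $m$ with $4\le m\le k$,
$\big\|\max_t|\sum_{i\le t}w_i(X_i-c_i)|\big\|_m\le C\sigma\sqrt m\,|w|$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
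We may assume that $k$ is even and large. Let $j_*=\lfloor\log_2k\rfloor$.

\emph{Fine levels.} Apply \eqref{eq:chain} with $j_1=j_*+1$ and the least even
$m\ge6\log k$. By Markov's inequality, the levels above $j_*$ contribute at
most $C\sqrt{(\log k)/k}$ to $\sup|F|$, except with probability $k^{-6}$. The
same holds for the path $F'$ built from $X'$.

\emph{Coarse levels.} Collect the coefficients of levels $0,\dots,j_*$ in a
vector $\xi$, of dimension at most $dk$, and define $\xi'$ likewise. The unit
sphere in this dimension has a $\frac12$-net of at most $5^{dk}$ points, so
\eqref{eq:func} gives
\begin{equation}\label{eq:head}
 \E|\xi|^k=\E|\xi'|^k\le(2\cdot5^d\sqrt k)^k .
\end{equation}
Let $r=\lceil4\log k\rceil$, and let $\varphi$ be the probability density
proportional to $\mathrm{sinc}(y/(2r))^{2r}$, where
$\mathrm{sinc}\,y=(\sin y)/y$. It is entire of exponential type one.
Bernstein's inequality in $L^1$ \citep[Chapter~11]{boas} states that
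$\|g'\|_1\le\|g\|_1$ for integrable functions of that type. Hence
$\|\varphi^{(j)}\|_1\le1$ for all $j$.

Let $\zeta$ be an independent noise vector with independent coordinates. A
coordinate $i$ at level $j$ has density $T_i\varphi(T_i\,\cdot)$, where
\[
 T_i=c_1\sqrt{\frac{k\,2^{-j}}{j_*+1}},\qquad\text{so that}\qquad
 \sum_iT_i^2\le c_1^2dk .
\]
For measurable $h$ with values in $[0,1]$, the function $g(y)=\E h(y+\zeta)$
satisfies $|\partial^\alpha g|\le\prod_iT_i^{\alpha_i}$ for every multi-index
$\alpha$. It therefore differs from its Taylor polynomial of degree $k-1$ at
$0$ by at most
\[
 \frac1{k!}\Big(\sum_iT_i|y_i|\Big)^k\le\frac{(c_1\sqrt{dk}\,|y|)^k}{k!}.
\]
The polynomial has the same mean at $\xi$ and at $\xi'$. By \eqref{eq:head}
and $k!\ge(k/e)^k$, a small enough $c_1$ gives
$|\E g(\xi)-\E g(\xi')|\le e^{-k}$. So $\xi+\zeta$ and $\xi'+\zeta'$ are within
$e^{-k}$ in total variation, where $\zeta'$ is a copy of $\zeta$ independent
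of $X'$. Couple these two sums maximally, and then draw $(X,\zeta)$ and
$(X',\zeta')$ from their conditional laws given the sums. Except with
probability $e^{-k}$, we have $\xi-\xi'=\zeta'-\zeta$.

\emph{Size of the noise.} It remains to bound
$\sum_{j\le j_*}\sum_l\zeta_{jl}s_{jl}$. We have
$\int\mathrm{sinc}^{2r}\ge r^{-1/2}$. Also
$\mathrm{sinc}\,y\le e^{-y^2/6}$ for $|y|\le\pi$, and
$|\mathrm{sinc}\,y|\le1/|y|$. Thus a variable with density $\varphi$ exceeds
$2er$ in absolute value with probability at most $6e^{-2r}\le6k^{-8}$. If it
is set to zero on that event, it is symmetric and sub-Gaussian with variance
proxy $Cr$. Except with probability $Ck^{-7}$, no coordinate is changed by
this truncation.

The noise path is linear between consecutive multiples of $2^{-j_*}$. At each
of these at most $k+1$ nodes, each of its coordinates is a sum of at most
$j_*+1$ independent variables with density $\varphi$. Their coefficients are
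at most $2^{-j/2}/T_i=c_1^{-1}\sqrt{(j_*+1)/k}$. After truncation the sum has
variance proxy $C(\log k)^3/k$. A union bound shows that the noise path is at
most $C(\log k)^2/\sqrt k$ everywhere, except with probability $Ck^{-6}$.
Adding the two noise paths and the two fine parts bounds $\sup|F-F'|$.
\end{proof}

\subsection{Likelihood Bounds and the Upper Bound in Theorem~\ref{thm:fixed}}
\label{app:lik}

We first check the regularity of Dirichlet priors. For a fixed prior take
$s=1$. The first bound in \eqref{eq:regular} holds because the density of
$\theta_1$ is bounded within $\beta/2$ of $\theta_{0,1}$, and the second holds
because the simplex is bounded. For $\mathrm{Dirichlet}(\kappa\theta_0)$ with
$\kappa\ge1$ take $s=\kappa^{-1/2}$. Stirling's formula bounds the density of
$\theta_1$ by $C\sqrt\kappa$ within $\beta/2$ of $\theta_{0,1}$, which gives
the first bound. The second follows from $\int|\theta-\theta_0|^2d\pi\le s^2$.

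Write $Y_n=S_n-nq\theta_0$ and $z_n=|Y_n|/\sqrt n$. \emph{Block $j$} is the
set of integers in $[2^j,2^{j+1})$. Under $k$-wise independence,
Lemma~\ref{lem:max} gives
\begin{equation}\label{eq:block}
 \P(z_n^2\ge y\text{ for some $n$ in block }j)\le(Cm/y)^{m/2}
 \qquad(m\text{ even},\ 4\le m\le k).
\end{equation}

\begin{lemma}\label{lem:lik}
With $D=\sqrt n\,|\theta-\theta_0|$,
\begin{equation}\label{eq:lik}
 \log L_n(\theta)\le Cz_nD-cD^2\le C'z_n^2-cD^2/2 .
\end{equation}
If $\pi$ is $A$-regular with scale $s$, and $j_0=\log_2(1/s^2)$, then for $m$
as in \eqref{eq:block},
\begin{equation}\label{eq:far}
 \P(O_n\ge1/u\text{ for some $n$ in block }j)
 \le\Big(\frac{Cm}{b+|j-j_0|}\Big)^{m/2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $h_i=\theta_i/\theta_{0,i}-1\in[-1,1/\beta]$. On this range
$\log(1+h)\le h-ch^2$. Hence
$\log L_n\le\sum_i(Y_{n,i}+nq\theta_{0,i})(h_i-ch_i^2)$, and
$\sum_i\theta_{0,i}h_i=0$ gives \eqref{eq:lik}.

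Let $y=s\sqrt n$. If $y\le1$, the set $\{D\ge\sqrt y\}$ has prior mass at most
$A\sqrt y$. Off this set,
$L_n\le e^{Cz_n\sqrt y}\le1+\sqrt y\,e^{Cz_n}$. If $y>1$, the set
$\{D\le\sqrt y\}$ has mass at most $A/\sqrt y$. Off this set,
$L_n\le e^{Cz_n^2-cy/2}$. Since $L_n\le e^{Cz_n^2}$ always, both cases give
\[
 O_n\le1+C\min(y,1/y)^{1/2}e^{Cz_n^2}.
\]
As $1/u-1\ge1/(2u)$, a rejection in block $j$ forces
$b+|j-j_0|\le C(1+z_n^2)$. Now \eqref{eq:far} follows from \eqref{eq:block}
when $b+|j-j_0|$ is large, and it is trivial otherwise.
\end{proof}

Summing \eqref{eq:far} over $j$ with $m=k$ proves the upper bound in
Theorem~\ref{thm:fixed}.

\subsection{Proof of Theorems~\ref{thm:regular} and~\ref{thm:all}
(Ville's Inequality)}\label{app:ville}

Let $\P$ be a $k$-wise independent law satisfying \eqref{eq:null}, and let
$\U$ be the independent law. Taking the constants in the theorems large, we
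may assume that $k$ is large. We may also assume that it is even. Put
$r=\lfloor k/4\rfloor$.

Fix an interval $[a,a']$ with $a\ge1$ and $\log(a'/a)\le\ell+1$, where
$\ell\ge1$. Call two sequences $x,x'$ \emph{close} if
\[
 |Y_n(x)-Y_n(x')|\le\Delta\sqrt n\quad\text{for all }n\in[a,a'],
 \qquad\text{where }\Delta=C(\log k)^2\sqrt{\ell/k}.
\]

\begin{lemma}\label{lem:tilt}
Let $\lambda\in\R^d$ and $t\in\mathbb N$ satisfy $|\lambda|^2t\le r/10$. Put
$y=\ip\lambda{Y_t}$ and $L=e^y/\E_\U e^y$. Let $f$ and $f'$ be nonnegative
functions of finitely many terms of the sequence. Suppose that $f\le1$, that
$f=0$ unless $|y|\le r/4$, and that $f(x)\le f'(x')$ whenever $x$ and $x'$ are
close. If the constant in $\Delta$ is large enough, then
\[
 \E_\P[Lf]\le\E_\U[Lf']+Ck^{-6}.
\]
\end{lemma}

\begin{proof}
We may replace $f'$ by $\min(f',1)$. Let $\tau=\sum_{j\le2r}y^j/j!$. This is
positive, being a Taylor polynomial of $e^y$ of even degree, and
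$|\tau-e^y|\le9^{-r}e^{3|y|}$. Under $\U$, the variable $y$ is sub-Gaussian
with variance proxy $r/10$. It follows that
\begin{equation}\label{eq:taylor}
 \|\tau-e^y\|_{L^2(\U)}\le e^{-r},\qquad
 \tau\ge(1-e^{-r})e^y\quad\text{when }|y|\le r/4 .
\end{equation}
Let $Z_0=\E_\U e^y\ge1$ and $Z=\E_\U\tau=\E_\P\tau$, so that
$|Z-Z_0|\le e^{-r}$. The probability laws $\tau\P/Z$ and $\tau\U/Z$ have the
same moments up to order $k/2$.

We next check \eqref{eq:subg} for these laws. Let $c_i$ be the mean of $x_i$
under the product law $L\U$. Let $W=\sum_i\ip{v_i}{x_i-c_i}$ with
$\sum_i|v_i|^2=1$, and let $m\le k/2$ be even. Under $L\U$ we have
$\|W\|_m\le C\sqrt m$. Tilting moves each of the first $t$ means by at most
$|\lambda|$, because every covariance matrix of $x_i$ has norm at most one. It
leaves the other means unchanged. So under $\U$ we have
$\|W\|_{2m}\le C\sqrt m+|\lambda|\sqrt t\le C\sqrt k$. By \eqref{eq:taylor}
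and Cauchy--Schwarz,
\[
 Z^{-1}\E_\U[\tau W^m]\le2(C\sqrt m)^m+2e^{-r}(C\sqrt k)^m
 \le(C'\sqrt m)^m ,
\]
where the last step uses $(r/m)^m\le e^r$.

Apply Theorem~\ref{thm:coupling} to the two tilted laws, with
$w_i=\max(i,a)^{-1/2}$ for $i\le a'$ and $w_i=0$ afterwards. Then
$|w|^2\le C\ell$. Since $1/w_i$ is nondecreasing up to $a'$, summation by
parts gives, for $n\in[a,a']$,
\[
 |Y_n(x)-Y_n(x')|\le2\sqrt n\,\max_{j}\Big|\sum_{i\le j}w_i(x_i-x_i')\Big| .
\]
The coupled sequences are therefore close except with probability $Ck^{-6}$.
Hence $\E_\P[\tau f]\le\E_\U[\tau f']+CZk^{-6}$, and by \eqref{eq:taylor},
\[
 (1-e^{-r})\,\E_\P[e^yf]\le\E_\U[e^yf']+e^{-r}+CZk^{-6}.
\]
Divide by $Z_0$ and use $\E_\U[Lf']\le1$.
\end{proof}

Now let $\mathcal T$ be a union of at most $J$ blocks, where $J\ge1$, and put
$B=\log(Jk/u)$. We bound the probability of a rejection in $\mathcal T$ under
the assumption
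\begin{equation}\label{eq:small}
 B(\log k)^2\le ck
\end{equation}
for a sufficiently small $c$.

\paragraph{A good event.}
In block $j$ place grid points at spacing $\lceil2^j/k^3\rceil$, starting from
$2^j$. There are at most $k^3$ of them. Let $t(n)$ be the last grid point not
after $n$. Let $G$ be the event that
\[
 z_n^2\le C_0B\quad\text{and}\quad|Y_n-Y_{t(n)}|\le C_0\sqrt n/k
 \qquad\text{for all }n\in\mathcal T .
\]
Apply \eqref{eq:block} with $m\in[B,B+2)$ to each block, and
Lemma~\ref{lem:max} with $m=k$ to each grid cell. For a suitable $C_0$,
\begin{equation}\label{eq:good}
 \P(G^c)\le Je^{-B}+Jk^3e^{-k}\le2u/k .
\end{equation}

\paragraph{Each alternative matters only for a short time.}
For $\theta\ne\theta_0$ let $n_\theta=C_1B/|\theta-\theta_0|^2$, and choose
$a_\theta$ measurably so that
\begin{equation}\label{eq:interval}
 k^{-9}n_\theta\le a_\theta\le k^{-4}|\theta-\theta_0|^{-2}.
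\end{equation}
Put $I_\theta=[a_\theta,n_\theta]$. For $\theta_0$ itself put
$a_{\theta_0}=\infty$ and $I_{\theta_0}=\emptyset$. Let
$\chi(n)=\pi(a_\theta>n)$.

Suppose that $G$ holds and $n\in\mathcal T$. If $C_1$ is large, then
\eqref{eq:lik} gives $L_n(\theta)\le1+1/k$ for $n<a_\theta$ and
$L_n(\theta)\le e^{-B}\le1/k$ for $n>n_\theta$. Thus $O_n\ge1/u$ implies
\begin{equation}\label{eq:local}
 \int\one\{n\in I_\theta\}L_n(\theta)\,\pi(d\theta)
 \ge\frac1u-\chi(n)-\frac1k
 \ge\Big(1-\frac1k\Big)\Big(\frac1u-\chi(n)\Big).
\end{equation}

We move the alternatives slightly away from the boundary of the simplex. If
$\min_i\theta_i/\theta_{0,i}\ge1/2$, put $\tilde\theta=\theta$. Otherwise put
$\tilde\theta=(1-k^{-3})\theta+k^{-3}\theta_0$. In the second case
$|\theta-\theta_0|\ge\beta/2$, so $n_\theta\le k$. In both cases
$L_n(\theta)\le(1+1/k)L_n(\tilde\theta)$ for $n\le n_\theta$. The vector
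$\lambda_\theta=(\log(\tilde\theta_i/\theta_{0,i}))_i$ satisfies
$|\lambda_\theta|\le C|\theta-\theta_0|\log k$. Therefore
\begin{equation}\label{eq:exp}
 L_n(\tilde\theta)=\exp\big(\ip{\lambda_\theta}{Y_n}-n\psi_\theta\big),\qquad
 |\lambda_\theta|\sqrt{n_\theta}\le\Lambda:=C\sqrt B\log k,
\end{equation}
where $\psi_\theta=q\,D_{KL}(\theta_0\|\tilde\theta)\ge0$. Under $\U$ this
process is a martingale of mean one. Define
\[
 \nu(d\theta)=\frac{(1+3/k)\,\pi(d\theta)}{1/u-\chi(a_\theta)},\qquad
 M_n=\int\one\{n\in I_\theta\}L_n(\tilde\theta)\,\nu(d\theta).
\]
Since $\chi(n)\le\chi(a_\theta)$ for $n\in I_\theta$, inequality
\eqref{eq:local} implies $M_n\ge1$.

\paragraph{One window.}
Let $\mathcal W=[v,ve^\ell)$ with $1\le\ell\le k$, and suppose that it meets
$\mathcal T$. Let $\nu_{\mathcal W}$ be the restriction of $\nu$ to those
$\theta$ for which $I_\theta$ meets $\mathcal W$, and write
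$|\nu_{\mathcal W}|$ for its total mass. Define closeness using the interval
$[\max(1,v/2),ve^\ell]$, and put
\[
 \eta=\Lambda\Delta=C(\log k)^3\sqrt{B\ell/k}.
\]
Consider the events
\[
 \mathcal E=G\cap\Big\{\max_{n\in\mathcal W\cap\mathcal T}M_n\ge1\Big\},\qquad
 \mathcal E'=\Big\{\max_{n\in\mathcal W\cap\mathcal T}M_n\ge e^{-\eta}\Big\}.
\]
We claim that
\begin{equation}\label{eq:window}
 \P(\mathcal E)\le(e^{2\eta}+C/k)\,|\nu_{\mathcal W}| .
\end{equation}

Assume that $\mathcal E$ is nonempty. Let $\mathcal G$ be the set of grid
points of $\mathcal T$ in the interval used for closeness. It has at most
$k^5$ elements. Put
\[
 H=2\sum_{t\in\mathcal G}\int\one\{t\le n_\theta\}\,
 L_t(\tilde\theta)\,\nu_{\mathcal W}(d\theta).
\]
On $G$, for $n\in\mathcal T$ with $n\le n_\theta$, \eqref{eq:exp} gives
$L_n(\tilde\theta)\le e^{C_0\Lambda/k}L_{t(n)}(\tilde\theta)
\le2L_{t(n)}(\tilde\theta)$. Hence $H\ge1$ on $\mathcal E$. As each
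$L_t(\tilde\theta)$ is positive, $H$ is then positive everywhere.

If $x$ and $x'$ are close, then by \eqref{eq:exp} every likelihood ratio
appearing in $H$, or in $M_n$ for $n\in\mathcal W$, differs between them by a
factor of at most $e^\eta$. So the functions
\[
 f=\one_{\mathcal E}/H,\qquad f'=e^\eta\,\one_{\mathcal E'}/H
\]
satisfy $f\le1$ and $f(x)\le f'(x')$. For $t\in\mathcal G$ with
$t\le n_\theta$, assumption \eqref{eq:small} gives
$|\lambda_\theta|^2t\le\Lambda^2\le r/10$. On $G$ it also gives
$|\ip{\lambda_\theta}{Y_t}|\le\Lambda\sqrt{C_0B}\le r/4$. We may therefore
apply Lemma~\ref{lem:tilt} to each term of $H$:
\[
 \P(\mathcal E)=\E_\P[Hf]\le\E_\U[Hf']+\frac Ck|\nu_{\mathcal W}|
 =e^\eta\,\U(\mathcal E')+\frac Ck|\nu_{\mathcal W}| .
\]
Ville's inequality for the $\U$-martingale
$\int L_n(\tilde\theta)\,\nu_{\mathcal W}(d\theta)$ gives
$\U(\mathcal E')\le e^\eta|\nu_{\mathcal W}|$. This proves
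\eqref{eq:window}.

Partition $(0,\infty)$ into such windows, with $10\log k\le\ell\le k$. By
\eqref{eq:interval}, each $I_\theta$ meets at most two of them. Let $\nu_2$ be
the $\nu$-mass of those $\theta$ for which it meets two. Then \eqref{eq:good}
and \eqref{eq:window} give
\begin{equation}\label{eq:master}
 \P(\exists n\in\mathcal T:O_n\ge1/u)
 \le(e^{2\eta}+C/k)(|\nu|+\nu_2)+2u/k .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Let $\mathcal T$ consist of the blocks with $|j-j_0|\le C_2k$. For large
$C_2$, summing \eqref{eq:far} with $m=k$ bounds the probability of a rejection
outside $\mathcal T$ by $Ce^{-2k}\le u/k$. Here $J\le Ck$, so
$B\le Cb\log k$, and the hypothesis of the theorem implies \eqref{eq:small}.

Call $\theta$ \emph{typical} if $s/k<|\theta-\theta_0|<ks$. Take
$a_\theta=a_*:=k^{-6}s^{-2}$ for typical $\theta$, and
$a_\theta=k^{-4}|\theta-\theta_0|^{-2}$ otherwise. This satisfies
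\eqref{eq:interval}. By regularity $\chi(a_*)\le A/k$, and the atypical
$\theta$ have $\pi$-mass at most $2A/k$. Hence they have $\nu$-mass at most
$Cu/k$, and $|\nu|\le(1+C/k)u$.

Take $\ell=10\log k$ and let one window start at $a_*$. This window contains
$I_\theta$ for every typical $\theta$, so $\nu_2\le Cu/k$. Finally
$\eta\le C(\log k)^4\sqrt{b/k}$, and \eqref{eq:master} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $\mathcal T$ consist of the blocks that meet $[1,N]$, and put
$B_0=b+\log\log N$. Then $B\le CB_0\log k$, and the hypothesis implies
\eqref{eq:small}. Take $a_\theta=k^{-4}|\theta-\theta_0|^{-2}$. Under $\pi$,
the variable $\chi(a_\theta)$ is stochastically at most uniform on $[0,1]$.
Therefore
\[
 |\nu|\le\Big(1+\frac3k\Big)\int_0^1\frac{dy}{1/u-y}
 =\Big(1+\frac3k\Big)\log\frac1{1-u}.
\]
Take $\ell=10(k/B_0)^{1/3}\log k$. If the windows are shifted uniformly on the
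logarithmic scale, a given $I_\theta$ meets two of them with probability at
most $9(\log k)/\ell$. So some fixed shift has
$\nu_2\le(B_0/k)^{1/3}|\nu|$. Finally
$\eta\le C(\log k)^4(B_0/k)^{1/3}$, and \eqref{eq:master} gives the result.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:fixed} and~\ref{thm:sharp}
(Lower Bounds)}\label{app:lower}

Code the two arms by signs, and let $W_n$ be the sum of the first $n$ signs.
Let $\U$ be the uniform law on $\{-1,1\}^n$. Below, $k$-wise independent signs
always have uniform marginals.

\begin{lemma}\label{lem:complete}
\begin{enumerate}
\item[(i)] Let $k\le z^2\le n$, and let $Q$ be the law of $n$ independent
signs of mean $z/\sqrt n$. There is a $k$-wise independent law
$P\ge(e^3z^2/k)^{-k/2}Q$.
\item[(ii)] Suppose that $na_n^2\to12k$. For all large $n$ and every real
$\phi$, there is a $k$-wise independent law
$P\ge(1+\sin(a_nW_n+\phi))\,\U/(1+e^{-3k})$.
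\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that a nonnegative measure $Q$ satisfies
$\int f\,dQ\le\gamma\,\E_\U f$ for every nonnegative function $f$ on the cube
of degree at most $k$. By Farkas' lemma, the functional
$f\mapsto\E_\U f-\gamma^{-1}\int f\,dQ$ on polynomials of degree at most $k$
is given by a nonnegative measure on the cube. Adding $Q/\gamma$ to this
measure gives a $k$-wise independent law $P\ge Q/\gamma$.

To find $\gamma$ we use the inequality $\|f\|_2\le e^k\|f\|_1$ for functions
of degree at most $k$ on the uniform cube \citep[Theorem~9.22]{odonnell},
together with Cauchy--Schwarz on the Fourier coefficients. In case (i) this
allows
\[
 \gamma=e^k\Big(\sum_{j\le k}\binom nj\frac{z^{2j}}{n^j}\Big)^{1/2}
 \le e^k(ez^2/k)^{k/2}.
\]
In case (ii), the squared moduli of the Fourier coefficients of $e^{ia_nW_n}$
of degree at most $k$ sum to $\P(\mathrm{Binomial}(n,\sin^2a_n)\le k)$. This
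tends to $\P(\mathrm{Poisson}(12k)\le k)\le e^{-12k}(12e)^k<e^{-8k}$. So
$\gamma=1+e^{-3k}$ is allowed for large $n$.
\end{proof}

\paragraph{Independent segments.}
On selected segments $(2^j,2^{j+1}]$ use the law from part (i), with a
parameter $z=y_j\ge4$. Multiply each such segment by an independent uniform
sign. Make the segments independent, and let all other signs be independent
and uniform. The resulting sequence is $k$-wise independent. For even $k$ it
is $(k+1)$-wise independent, because the random signs remove all odd moments.

Let $E_j$ be the event that the sum over segment $j$ has absolute value at
least $y_j2^{j/2}/2$. These events are independent. Chebyshev's inequality
under $Q$ gives
\begin{equation}\label{eq:segment}
 \P(E_j)\ge\tfrac34(e^3y_j^2/k)^{-k/2}.
\end{equation}
On $E_j$, one of the endpoints $n\in\{2^j,2^{j+1}\}$ has
$W_n^2/n\ge y_j^2/32$.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:fixed}]
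Constants here depend on $k$ and the prior. Let $\hat\theta$ be the observed
frequency of the first arm, and let $n\ge2$. For $\theta_1$ in the interval
$(1-1/n)\hat\theta+[0,1/n]$, the likelihood is at least $(1-1/n)^n\ge1/4$
times its maximum. This interval has prior mass at least $cn^{-C}$. By
Pinsker's inequality,
\begin{equation}\label{eq:Olower}
 O_n\ge cn^{-C}\exp\big(W_n^2/(2n)\big).
\end{equation}
So $E_j$ forces a rejection if $y_j^2=C_3(j+b)$ with $C_3$ large. Use all
segments with $j\ge b+C$, for which $k\le y_j^2\le2^j$. By
\eqref{eq:segment}, the test never rejects with probability at most
$\exp(-c\sum_{j\ge b+C}j^{-k/2})$. For $k=2$ the series diverges, so
$\Err_3=1$. For even $k\ge4$ its sum is at least $cb^{1-k/2}$, which gives the
stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) Use part (ii) with $a_n=\sqrt{12k/n}$ and $\phi=\pi/2$. For large $n$ we
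have $|\E_\U\cos(a_nW_n)|\le0.01$, while
\[
 \E_P[1+\cos(a_nW_n)]\ge\frac{\E_\U(1+\cos(a_nW_n))^2}{1+e^{-3k}}\ge1.49 .
\]
Under any coupling, therefore,
$0.48\le0.2+2\,\P(a_n|W_n-W_n'|>0.2)$. This proves (a).

(b) Take the point mass for which $O_n=e^{\lambda W_n}/\cosh^n\lambda$, and let
$\lambda\downarrow0$. Put
\[
 v=\frac b{32\log k},\qquad\omega=\sqrt{12k/v}\ge1,\qquad
 n=\lfloor v/\lambda^2\rfloor .
\]
Let $X=\log O_n$ and $E=\max_{t\ge n}\log(O_t/O_n)$. Under independent signs,
$X$ and $E$ are independent, and $X$ converges in law to $N(-v/2,v)$. The
martingale tends to zero and grows by a factor of at most $e^\lambda$ per
step. Optional stopping gives $e^{-y-\lambda}\le\P(E\ge y)\le e^{-y}$ for
$y>0$. So $E$ converges in law to a standard exponential variable.

Now draw the signs after time $n$ independently. They determine $E$, which
takes countably many values. Given these signs, draw the first $n$ from a law
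supplied by part (ii) with $a_n=\omega\lambda$, choosing $\phi$ so that
$a_nW_n+\phi=\omega(X+E-b)$. The whole sequence is $k$-wise independent. Its
rejection probability is at least
\[
 \frac{\E\big[\big(1+\sin(\omega(X+E-b))\big)\one\{X<b\le X+E\}\big]}
 {1+e^{-3k}},
\]
where the expectation is under independent signs. By the lack of memory of the
exponential law, the numerator tends to
\[
 u\Big(1+\frac\omega{1+\omega^2}\Big)\P\big(N(v/2,v)<b\big)
 \ge u\Big(1+\frac1{2\omega}\Big)\big(1-e^{-b^2/(8v)}\big).
\]
Since $b>1/2$, we have $e^{-b^2/(8v)}\le k^{-2}$. For large $k$ and small
$\lambda$, the rejection probability is thus at least $u(1+1/(4\omega))$. This
proves (b).

(c) Let $J=\lfloor\log_2N\rfloor$, $y^2=2\log(2(J+1)/u)$ and
$B_0=b+\log\log N$. In the parametrization of (b), let $\pi$ be uniform on the
points $\lambda=\pm y2^{-i/2}$ for $0\le i\le J$. If $n=2^i$ and
$W_n^2/n\ge y^2$, then $\cosh\lambda\le e^{\lambda^2/2}$ gives
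$O_n\ge e^{y^2/2}/(2(J+1))=1/u$.

Use the segments $J/2\le j<J$, with $y_j^2=32y^2\in[B_0,CB_0]$. For large $N$
there are at least $\frac12\log N$ of them. The hypotheses give
$k\le y_j^2\le2^j$. If $k\le cB_0$ with $c$ small, then \eqref{eq:segment} is
at least $\frac34e^{-B_0/2}$. Hence
$\sum_j\P(E_j)\ge\frac38\sqrt{u\log N}$. Each $E_j$ forces a rejection by time
$N$, and (c) follows from their independence.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:bern} and Theorem~\ref{thm:rare}
(Confidence Sequences)}\label{app:rare}

Let $\theta_0=\theta(\delta)$ and $p^*(t)=\max_ip_i(t)$. Represent success of
unit $t$ as the event $U_t\le p_{Z_t}(t)$, where the $U_t$ are independent
uniform variables that are independent of the assignments. Call unit $t$ a
\emph{candidate} if $U_t\le p^*(t)$. For the $n$th candidate $t$, let
$x_n=e_{Z_t}$ if it succeeds and $x_n=0$ otherwise.

The set of candidates is independent of the assignments. Given this set, the
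ratios $U_t/p^*(t)$ of the candidates are independent and uniform. So $(x_n)$
is $k$-wise independent and satisfies \eqref{eq:null} with
$q\theta_{0,i}=\rho_ie^{\delta_i-\max_j\delta_j}$. If there are only finitely
many candidates, continue the sequence with independent terms. Blank terms do
not change $O_n$, so Corollary~\ref{cor:bern} follows from
Theorem~\ref{thm:regular}.

\begin{proof}[Proof of Theorem~\ref{thm:rare}]
Put $\Gamma=\bar p^{-1/4}$, which we may assume to be large. Let $n(t)$ be the
number of candidates among the first $t$ units, and define
\[
 V_t=\sum_{l\le t}p^*(l),\qquad
 R_{t,i}=\sum_{l\le t}(\one\{Z_l=i\}-\rho_i)\,p_i(l).
\]
Let $h_\theta=(\theta_i/\theta_{0,i}-1)_i$. Given the assignments, the factor
that unit $l$ contributes to the likelihood ratio has mean
$1+h_{\theta,Z_l}p_{Z_l}(l)\le\exp(h_{\theta,Z_l}p_{Z_l}(l))$. Also
$\sum_i\rho_ip_i(l)h_{\theta,i}=0$. Therefore, given the assignments,
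\[
 M_t=\int L_{n(t)}(\theta)\,e^{-\ip{h_\theta}{R_t}}\,\pi(d\theta)
\]
is a nonnegative supermartingale starting at one.

Let $\mathcal T$ consist of the at most $3\Gamma$ blocks with
$|j-j_0|\le\Gamma$. Each of the following statements fails with probability at
most $C/\Gamma$.
\begin{enumerate}
\item There is no rejection at any $n\notin\mathcal T$, and $z_n^2\le\Gamma$
for all $n\in\mathcal T$. This follows from \eqref{eq:far} and
\eqref{eq:block} with $m=4$.
\item $V_t\le2n(t)+2\Gamma$ for all $t$. This follows from Ville's inequality
for the supermartingale $\exp(V_t/2-n(t))$.
\item For every block $j$ of $\mathcal T$, we have
$|R_t|^2\le\Gamma\bar p\,v_j$ whenever $V_t\le v_j:=2^{j+2}+2\Gamma$. This
follows from Lemma~\ref{lem:max} with $m=4$ and the weights $p^*(l)$, whose
squares sum to at most $\bar p\,v_j$ over this range. Each block contributes
probability $C/\Gamma^2$.
\end{enumerate}
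Suppose that all three hold and that $O_n\ge1/u$ with $n=n(t)$. By
\eqref{eq:lik}, the alternatives with $n|\theta-\theta_0|^2>C\Gamma$
contribute at most $e^{-\Gamma}$ to $O_n$. For all other alternatives,
\[
 \ip{h_\theta}{R_t}^2\le C|\theta-\theta_0|^2\,\Gamma\bar p\,(4n+2\Gamma)
 \le C\Gamma^2\bar p=C\Gamma^{-2}.
\]
Thus $M_t\ge e^{-C/\Gamma}(1/u-e^{-\Gamma})$. By Ville's inequality, applied
conditionally on the assignments, this happens for some $t$ with probability
at most $u+C/\Gamma$. This proves the first claim.

For the second claim, use the independent segments of
Appendix~\ref{app:lower} for all large $j$, with $k=2$ and parameter
$z=y_j/\sqrt{\bar p}$, where $y_j^2=C_3(j+b)$. The assignments are $3$-wise
independent. Under $Q$, the signed count of successes in segment $j$ has mean
$y_j\sqrt{\bar p2^j}$ and variance at most $\bar p2^j$. So its absolute value
is at least half of that mean with probability at least $c\bar p/y_j^2$. These
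events are independent and their probabilities have infinite sum, so
infinitely many of them occur.

Almost surely, for all large $j$, there are at most $4\bar p2^j$ successes by
the end of segment $j$. The sequence of successes therefore has
$W_n^2/n\ge y_j^2/64$ at some $2\le n\le2^{j+2}$, for infinitely many $j$. For
large $C_3$, inequality \eqref{eq:Olower} then excludes the true $\delta$.
\end{proof}

\end{document}
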